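\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,times,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\EE}{\operatorname{E}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\md}{\mathsf{d}}
\newcommand{\mm}{\mathrm{m}}
\newcommand{\apu}{\alpha_{\mathrm{pu}}}
\newcommand{\adr}{\alpha_{\mathrm{dr}}}
\newcommand{\prev}{p_{\mathrm{rev}}}
\newcommand{\bra}[1]{\langle #1\rangle}
\newcommand{\XX}{\overline{X}}
\newcommand{\VV}{\overline{V}}
\newcommand{\ha}{\widehat{a}}
\newcommand{\hh}{\widehat{h}}

\title{Sharp Acceptance Rates and the Critical Step Size\\ of the Discrete Bouncy Particle Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

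\begin{document}
\maketitle

\begin{abstract}
The Discrete Bouncy Particle Sampler tries to rescue each rejected move by reflecting its direction, and backtracks if that also fails. Sherlock and Thiery proved that, for product targets and a fixed step size $\delta$, the acceptance rate $\adr$ of the reflection tends to one as the dimension $d$ increases. Their simulations suggested that $1-\adr\propto\delta^2/d$, and they left open how $\delta$ should depend on $d$.

We determine the asymptotics of $\adr$ for step sizes $\delta=o(d^{1/2})$ and for a class of dependent targets that includes strongly log-concave Markov random fields. For product targets we need the same smoothness as before, but more moments. If $\delta=o(d^{1/3})$ then $1-\adr\sim C(\delta)/d$, where $C$ is explicit and, outside degenerate cases, of order $\delta+\delta^3$. A non-trivial limit appears when $\delta$ is of order $d^{1/3}$, and beyond this scale $\adr\to0$. At the critical scale the chain follows a Langevin diffusion whose speed is greatest when $\adr\approx0.574$. With slow refreshment, it follows kinetic Langevin dynamics over a unit of time in $O(d^{1/4})$ iterations.
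\end{abstract}

\section{Introduction}

Non-reversible Markov chain Monte Carlo algorithms often carry a direction of travel from one iteration to the next, and their efficiency depends on how rarely they must abandon it. The Bouncy Particle Sampler \citep{peters,bouchard} changes direction by reflections that are never rejected, but its exact simulation calls for bounds on the gradient of the log-density. The Discrete Bouncy Particle Sampler of \citet{st} dispenses with these bounds by adding a delayed-rejection step \citep{tierney} to the guided walk of \citet{gustafson}. The price is that a reflection can be rejected, in which case the particle turns back. Theorem 1 of \citet{st} shows that this price vanishes in high dimension. For a product target with random scales and a fixed step size $\delta$, the acceptance rate $\adr$ of the reflection tends to one. The theorem gives no rate, does not allow $\delta$ to vary, and requires independent coordinates.

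Most related theory concerns continuous time. \citet{bkr} and \citet{deligiannidis} obtain scaling limits for the Bouncy Particle Sampler, \citet{shiba} treat Forward Event-Chain Monte Carlo, and \citet{bierkens} gives a survey. \citet{chevallier} shows that a broad class of these processes needs at least of order $d^{1/2}$ events per effective sample on product targets. In discrete time, the closest work is that of \citet{hug}, whose Hug kernel iterates the same reflection; see also \citet{andrieu}. Their Theorem 1 bounds the change in log-density over one reflection by a multiple of $\delta^2+\delta^3$, with no decay in $d$. \citet{bertazzi} study the rejection rate of a different adjusted scheme for small step sizes. We know of no result that gives the rate at which $\adr$ approaches one, or the step size at which it ceases to do so.

Theorem \ref{thm.main} provides both, for the dependent targets described in Section \ref{sec.targets}. It gives the leading term of $1-\adr$ for all $\delta=o(d^{1/3})$, identifies the limit of $\adr$ when $\delta$ is of order $d^{1/3}$, and shows that this threshold is sharp. Sections \ref{sec.langevin} and \ref{sec.kinetic} deduce two limits for the whole trajectory and a rule for tuning $\delta$. Section \ref{sec.examples} evaluates the constants, explains why simulations suggested a $\delta^2$ law, and shows that the rate $1/d$ can fail under the moment assumptions of \citet{st}. The proofs are in the appendices.

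Several ideas are borrowed. \citet{hug} point out the parallels between the reflection and the leapfrog integrator. The use of reversibility to relate the mean of a log-acceptance ratio to its variance is standard in optimal scaling \citep{beskos,vogrinc,dobson}, and \citet{breyer} studied optimal scaling for local interactions. The product-form arguments of that literature do not apply directly, since a reflection couples all the coordinates and its log-acceptance ratio is not a sum of local terms.

Throughout, $\pi$ is a positive density on $\mathbb{R}^d$ and $\ell=\log\pi$. We write $\Phi$ for the standard Gaussian distribution function, $t_\pm=\max(\pm t,0)$, and $\Rightarrow$ for convergence in distribution. Derivatives are viewed as multilinear forms, with their arguments in square brackets, and $\|\cdot\|$ is the Euclidean or operator norm. Limits are taken as $d\to\infty$ unless stated otherwise.

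\section{The sampler and its targets}

\subsection{Algorithm and acceptance rates}
\label{sec.algo}

The sampler preserves $\pi\otimes\rho$, where the law $\rho$ of the direction is either the uniform distribution $\rho_S$ on the unit sphere or $\rho_G=\mathsf{N}(0,\Id/d)$. From a state $(x,u)$, set
\[
x'=x+\delta u,\qquad g=\nabla\ell(x'),\qquad u''=u-2\,\frac{\bra{u,g}}{\|g\|^2}\,g,\qquad x''=x'+\delta u'',
\]
where a fixed reflection is used if $g=0$. Define $B=\ell(x')-\ell(x)$ and $\Delta=\ell(x'')-\ell(x)$. An iteration has three steps.
\begin{enumerate}
\item \textsc{Position Update}: move to $(x',u)$ with probability $1\wedge e^B$.
\item \textsc{Direction Reflection}: if Step 1 rejects, move to $(x'',u'')$ with probability $1\wedge\{(e^\Delta-e^B)_+/(1-e^B)\}$. Otherwise move to $(x,-u)$; we call this a reversal.
\item \textsc{Direction Refreshment}: update the direction with a kernel that preserves $\rho$.
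\end{enumerate}
Steps 1 and 2 can be run with a single uniform variable $\upsilon$: accept $x'$ if $\upsilon\le e^B$, and failing that accept $x''$ if $\upsilon\le e^\Delta$. At stationarity, let $\apu$ be the probability that Step 1 accepts, $\adr$ the probability that Step 2 accepts given that it is attempted, and $\prev$ the probability of a reversal. Then
\begin{equation}\label{eq.rates}
1-\apu=\EE(1-e^B)_+,\qquad \prev=\EE(1-e^{B\vee\Delta})_+,\qquad 1-\adr=\frac{\prev}{1-\apu}.
\end{equation}
The map $(x,u)\mapsto(x'',-u'')$ is an involution that preserves $\md x\otimes\rho$ and sends $(B,\Delta)$ to $(B-\Delta,-\Delta)$. Hence, for every measurable $\phi\ge0$,
\begin{equation}\label{eq.sym}
\EE\phi(\Delta)=\EE\{e^\Delta\phi(-\Delta)\}.
\end{equation}

\subsection{Targets with local interactions}
\label{sec.targets}

For each $d$, consider a graph on $\{1,\dots,d\}$, with degrees bounded uniformly in $d$. Suppose that $\ell=\sum_{j=1}^d\ell_j$ up to a constant, where $\ell_j$ depends only on $x_j$ and the neighbouring coordinates. The functions $\ell_j$ may be random, and expectations then average over them. Given the $\ell_j$, let $X\sim\pi$, and let $Z\sim\mathsf{N}(0,\Id)$ be independent of all these variables.

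We suppose that $\nabla^2\ell_j$ is Lipschitz, with constant $L_j$. By Rademacher's theorem it is almost surely differentiable at $X$. Set
\[
b=\nabla\ell(X),\quad H_j=\nabla^2\ell_j(X),\quad T_j=\nabla^3\ell_j(X),\quad H=\sum_jH_j,\quad T=\sum_jT_j,
\]
\[
\omega_j(t)=\sup_{0<\|y\|\le t}\frac{\|\nabla^2\ell_j(X+y)-H_j-T_j[y]\|}{\|y\|}\le2L_j .
\]
Our results rely on the following assumptions.
\begin{description}
\item[A1] For every $p\ge1$, $\sup_d d^{-1}\sum_j\EE(L_j+\|H_j\|)^p<\infty$.
\item[A2] $\lim_{t\to0}\limsup_d d^{-1}\sum_j\EE\omega_j(t)=0$.
\item[A3] For every $R\ge0$ and $p\ge2$ there is a constant $c$, independent of $d$, such that
\[
\EE\Big|\sum_j(F_j-\EE F_j)\Big|^p\le c\,d^{p/2-1}\sum_j\EE|F_j|^p
\]
whenever each $F_j\in L^p$ is a function of the pairs $(\ell_i,X_i)$ with $i$ within graph distance $R$ of $j$.
\item[A4] The covariance matrix of the centred vector
\[
G=(G_0,G_1,G_2)=d^{-1/2}\big(\bra{b,Z},\;H[b,Z],\;\tfrac13T[Z,Z,Z]\big)
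\]
converges to a matrix $\Sigma=(\Sigma_{ik})_{0\le i,k\le2}$ with $I\equiv\Sigma_{00}>0$.
\end{description}
Assumption A3 is a weak-dependence condition. For independent variables it follows from the Marcinkiewicz--Zygmund inequality. The covariance matrices in A4 are bounded under A1, so they always converge along subsequences.

\begin{proposition}\label{prop.examples}
(a) Let $\pi(x)=\prod_j\gamma_j\exp\{f(\gamma_jx_j)\}$, where the $\gamma_j>0$ are independent copies of a variable $\gamma$ and $f''$ is Lipschitz. Let $\xi$ have density $e^f$. If $\gamma$ and $f''(\xi)$ have moments of all orders, then A1--A4 hold, both on averaging over the $\gamma_j$ and for almost every realization of them.

(b) Let the $\ell_j$ be deterministic, with derivatives of orders two, three and four bounded uniformly in $j$ and $d$. Suppose that $-\nabla^2\ell\succeq c_0\,\Id$ for a fixed $c_0>0$. Then A1--A3 hold, and every subsequence has a further subsequence along which A4 holds.
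\end{proposition}

Part (a) is the model of \citet{st}. Part (b) covers, for example, a well-conditioned Gaussian Markov random field observed through logistic likelihoods.

\section{Acceptance rates and tuning in high dimension}

\subsection{Sharp asymptotics}

Let $\Gamma=(\Gamma_0,\Gamma_1,\Gamma_2)\sim\mathsf{N}(0,\Sigma)$. The conditional variance
\[
Q(c_1,c_2)=\Var(c_1\Gamma_1+c_2\Gamma_2\mid\Gamma_0)
\]
is a deterministic quadratic form. Define $K=Q(2,1)^{1/2}$ and
\begin{equation}\label{eq.C}
C(\delta)=\frac{\delta^2\,\EE\big[Q(2\delta-2\Gamma_0/I,\,\delta)^{1/2}\,\mathbf{1}\{\Gamma_0<\delta I/2\}\big]}{(2\pi)^{1/2}\,\{1-2\Phi(-\delta I^{1/2}/2)\}}.
\end{equation}

\begin{theorem}\label{thm.main}
Let A1--A4 hold, let $\rho$ be $\rho_S$ or $\rho_G$, and let $\delta=\delta_d>0$ be any sequence with $\delta=o(d^{1/2})$. Then $1-\apu\sim1-2\Phi(-\delta I^{1/2}/2)$, and the acceptance rate of the reflection behaves as follows.
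\begin{enumerate}
\item[(i)] If $\delta=o(d^{1/3})$, then
\[
1-\adr=\frac{C(\delta)+o(\delta+\delta^3)}{d}.
\]
\item[(ii)] If $\delta/d^{1/3}\to\lambda\in(0,\infty)$, then $\adr\to2\Phi(-K\lambda^3/2)$.
\item[(iii)] If $\delta/d^{1/3}\to\infty$ and $K>0$, then $\adr\to0$.
\end{enumerate}
\end{theorem}

Dominated convergence in \eqref{eq.C} gives
\begin{equation}\label{eq.ends}
\lim_{\delta\to0}\frac{C(\delta)}{\delta}=\frac{\{2Q(1,0)/\pi\}^{1/2}}{I},\qquad
\lim_{\delta\to\infty}\frac{C(\delta)}{\delta^3}=\frac{K}{(2\pi)^{1/2}}.
\end{equation}
Suppose that $Q(1,0)$ and $K$ are positive. Then $C$ is continuous and positive, so it lies between two positive multiples of $\delta+\delta^3$. Part (i) then states that $1-\adr\sim C(\delta)/d$, and among step sizes $\delta=o(d^{1/2})$,
\[
\adr\to1\quad\text{if and only if}\quad\delta=o(d^{1/3}).
\]
Section \ref{sec.product} shows that the only degenerate targets in Proposition \ref{prop.examples}(a) are the isotropic Gaussians, for which no reflection is ever rejected.

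The proof views the reflection as a leapfrog step whose kick is chosen so as to conserve the kinetic energy. The size of this kick is random, and its fluctuations cancel the part of the leapfrog error that is correlated with $G_0$. This is why a conditional variance appears in the constants.

\subsection{Tuning of the step size $\delta$}
\label{sec.langevin}

Once $\delta$ grows with $d$, the position update is almost always rejected and the particle moves by reflections alone. The next two results describe the resulting path. They compare it with a $d$-dimensional diffusion, in root mean square over the coordinates, under one more assumption.
\begin{description}
\item[A5] The gradient $\nabla\ell$ is Lipschitz, with a deterministic constant independent of $d$.
\end{description}
We write $(X_k,U_k)_{k\ge0}$ for the stationary chain with $\rho=\rho_G$, and set $Z_k=d^{1/2}U_k$.

\begin{proposition}\label{prop.langevin}
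Let A1--A5 hold and fix $\lambda,t_0>0$. Take $\delta=\lambda d^{1/3}$ and redraw the direction from $\rho_G$ at every iteration. The chain can be coupled with the diffusion $\md\XX_t=\frac12\nabla\ell(\XX_t)\,\md t+\md W_t$, $\XX_0=X_0$, so that
\[
\max_{k\le t_0d^{1/3}}d^{-1/2}\big\|X_k-\XX_{v(\lambda)k/d^{1/3}}\big\|\to0
\]
in probability, where $v(\lambda)=8\lambda^2\,\Phi(-K\lambda^3/2)$.
\end{proposition}

The same conclusion holds if the direction is redrawn with probability $1-e^{-\kappa\delta}$ for a fixed rate $\kappa>0$, since with probability tending to one it is then redrawn at each of these iterations. The speed $v$ has the form found by \citet{rr} for the Metropolis-adjusted Langevin algorithm. When $K>0$, it is therefore greatest when $\delta$ is tuned so that
\[
\adr\approx0.574,
\]
whatever the target. A unit of diffusion time then costs of order $d^{1/3}$ gradient evaluations.

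\subsection{Slow refreshment}
\label{sec.kinetic}

A persistent direction is useful only between reversals, and Theorem \ref{thm.main}(i) counts them. Consider the Ornstein--Uhlenbeck refreshment, which replaces $u$ by $e^{-\kappa\delta/2}u+(1-e^{-\kappa\delta})^{1/2}u^\star$ with $u^\star\sim\rho_G$.

\begin{proposition}\label{prop.kinetic}
Let A1--A5 hold and fix $\lambda,t_0>0$ and $\nu\ge0$. Take $\delta=\lambda d^{1/4}$, $\kappa=4\nu d^{-1/2}$ and $\tau=2\lambda d^{-1/4}$. The expected number of reversals in the first $\lfloor t_0/\tau\rfloor$ iterations converges to $t_0K\lambda^2/(8\pi)^{1/2}$. The chain can be coupled with the solution of
\[
\md\XX_t=\VV_t\,\md t,\qquad \md\VV_t=\nabla\ell(\XX_t)\,\md t-\nu\VV_t\,\md t+(2\nu)^{1/2}\,\md W_t,
\]
started at $(X_0,Z_0)$, so that for every $\eta>0$,
\[
\limsup_d\PP\Big\{\max_{k\le t_0/\tau}\big(\|X_k-\XX_{k\tau}\|+\|Z_k-\VV_{k\tau}\|\big)>\eta\,d^{1/2}\Big\}\le\frac{t_0K\lambda^2}{(8\pi)^{1/2}}.
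\]
\end{proposition}

Taking $\lambda$ small, the sampler follows these dynamics to any fixed accuracy, and with any fixed confidence, in $O(d^{1/4})$ gradient evaluations. This is the order of Hamiltonian Monte Carlo \citep{beskos}. The continuous-time sampler needs of order $d^{1/2}$ bounces to move a coordinate by a comparable amount \citep{deligiannidis}.

\section{Examples}
\label{sec.examples}

\subsection{Product targets}
\label{sec.product}

In the setting of Proposition \ref{prop.examples}(a), let $\mm_k=\EE\gamma^k$ and $J=\EE f'(\xi)^2$, so that $I=\mm_2J$. Write $z^3/3=z+(z^3-3z)/3$ and use the orthogonality of the Hermite polynomials. With all derivatives evaluated at $\xi$, this gives
\[
Q(c_1,c_2)=\mm_6\EE(c_1f'f''+c_2f''')^2-\frac{\mm_4^2}{\mm_2J}\big\{\EE(c_1f'^2f''+c_2f'f''')\big\}^2+\frac23\,c_2^2\,\mm_6\EE f'''^2 .
\]
By the Cauchy--Schwarz inequality, the first two terms have a non-negative sum. If $K=0$, then $f'''=0$ almost everywhere, and so $Q(1,0)=K^2/4=0$. If $Q(1,0)=0$, then $\gamma^2f''(\xi)$ is almost surely constant on $\{f'(\xi)\ne0\}$. In that case the continuous function $f''$ takes at most two values on a dense set, so it is constant, and hence so is $\gamma$. Thus $Q(1,0)$ and $K$ are both positive unless the target is an isotropic Gaussian.

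\subsection{Comparison with earlier simulations}

\citet{st} simulate Gaussian targets with precisions $\gamma_j^2=2j/(d+1)$. Assumptions A1--A4 hold, with limiting moments $\mm_2=1$, $\mm_4=4/3$ and $\mm_6=2$. Hence $I=1$, $Q(c_1,c_2)=2c_1^2/9$ and $K^2=8/9$, and
\[
C(\delta)=\frac{K\delta^2}{(2\pi)^{1/2}}\times\frac{\delta\,\Phi(\delta/2)+\Phi'(\delta/2)}{2\Phi(\delta/2)-1}.
\]
At the step sizes they consider, this formula gives the following values.
\begin{center}
\begin{tabular}{c|cccccc}
$\delta$&0.1&0.2&0.5&1&2&3\\\hline
$C(\delta)/\delta^2$&4.2&2.4&1.3&1.0&1.1&1.3
\end{tabular}
\end{center}
The ratio is nearly constant for $0.5\le\delta\le3$, which is consistent with the law $\delta^2/d$ that they observed. By \eqref{eq.ends}, the exponent two only reflects the crossover from one to three.

\subsection{Heavy-tailed scales}

For the convergence $\adr\to1$, \citet{st} ask only that $\gamma$ have a finite third moment. This is not enough for the rate $1/d$.

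\begin{proposition}\label{prop.heavy}
Consider the product target with $e^f$ the standard Gaussian density and $\EE\gamma^4<\infty=\EE\gamma^6$. For $\rho=\rho_G$ and any fixed $\delta>0$, $d\,(1-\adr)\to\infty$.
\end{proposition}

\section{Discussion}

Reflections remain acceptable for steps that are longer, by any factor $o(d^{1/3})$, than those the position update can sustain. The discrete sampler can therefore move the coordinates with far fewer gradient evaluations than its continuous-time limit.

These gains concern the coordinates and do not carry over to the log-density. The description with a single uniform variable in Section \ref{sec.algo} shows that $\ell(X_1)-\ell(X_0)\ge\log\upsilon$. At stationarity this increment has mean zero, so its mean absolute value is at most two. If $\ell(X)$ fluctuates on the scale $d^{1/2}$, as it does for product targets, it needs at least of order $d^{1/2}$ iterations to decorrelate under any tuning. Large steps are thus best combined with a move across contours, such as the Hop kernel of \citet{hug}. The rule of Section \ref{sec.langevin} and the dot-product rule of \citet{st}, which targets the log-density, serve different purposes.

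All our results are at stationarity, and steps of order $d^{1/2}$ or larger are not covered. We have assumed moments of all orders. Proposition \ref{prop.heavy} shows that some strengthening of the earlier assumptions is needed, but we have not sought the weakest one.

\appendix

\section{Proof of Theorem \ref{thm.main}}

\subsection{Notation and preliminary estimates}

Set $\epsilon=\delta/d^{1/2}\to0$ and $s=\delta^2(1+\delta)/d$. Realize the direction through $\delta U=\ha Z$, where $\ha=\epsilon$ for $\rho_G$ and $\ha=\delta/\|Z\|$ for $\rho_S$. The dimension is taken large throughout.

Call an array $(F_j)_{j\le d}$ \emph{tame} if $d^{-1}\sum_j\EE|F_j|^p$ is bounded for every $p$, and \emph{negligible} if these averages all tend to zero. By H\"older's inequality and the bound on the degrees, tame arrays are closed under sums, products and maxima over balls of fixed radius. The product of a tame array and a negligible one is negligible. A tame array whose averages tend to zero for $p=1$ is negligible.

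We write $F_j=O^*(c)$ if $|F_j|$ is at most $c$ times a tame array, and $F_j=o^*(c)$ if it is at most $c$ times a negligible one. For a single variable, $O_L(c)$ and $o_L(c)$ mean that its norm in every $L^p$, $p<\infty$, is $O(c)$ and $o(c)$ respectively. An array is \emph{local} if $F_j$ is a function of the $(\ell_i,X_i,Z_i)$ with $i$ within a fixed distance of $j$. If $F_j=O^*(c)$ for a deterministic $c$, then
\begin{equation}\label{eq.sums}
\sum_jF_j=O_L(dc),\qquad\text{and for a local array}\qquad\sum_j(F_j-\EE F_j)=O_L(d^{1/2}c).
\end{equation}
The same holds with $o$ in place of $O$. The first bound is Jensen's inequality. For the second, condition on $\mathcal{F}=\sigma(\ell_1,\dots,\ell_d,X)$ and split the indices into a bounded number of classes within which the $F_j$ are conditionally independent. Apply the Marcinkiewicz--Zygmund inequality to $F_j-\EE(F_j\mid\mathcal{F})$ in each class, and A3 to $\EE(F_j\mid\mathcal{F})$.

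The array $(b_j)$ is tame. Indeed, integrate $\operatorname{sgn}(\partial_j\ell)(|\partial_j\ell|\wedge M)^{2k-1}$ by parts against $\partial_j\pi$, using a spatial cut-off that increases to one. This gives
\[
\EE(|b_j|\wedge M)^{2k}\le(2k-1)\EE\{(|b_j|\wedge M)^{2k-2}|\partial_j^2\ell(X)|\}.
\]
H\"older's inequality and $M\to\infty$ yield $\EE b_j^{2k}\le(2k-1)^k\EE|\partial_j^2\ell(X)|^k$, and A1 applies. It follows that $G=O_L(1)$.

We may now integrate by parts the locally Lipschitz fields $\nabla\ell$ and $\nabla^2\ell\,\nabla\ell$, all the terms being integrable. We obtain
\begin{equation}\label{eq.ibp}
\EE H[Z,Z]=-\EE\|b\|^2=-d\{I+o(1)\},\qquad \EE\{\|HZ\|^2+T[b,Z,Z]\}=-\EE H[b,b].
\end{equation}
Integration by parts in $Z$ gives
\begin{equation}\label{eq.cov}
\EE H[b,b]=d\,\EE(G_0G_1),\qquad\EE T[b,Z,Z]=d\,\EE(G_0G_2).
\end{equation}

\begin{lemma}\label{lem.clt}
For every bounded continuous $\phi$, $\EE\{\phi(G)\mid\mathcal{F}\}\to\EE\phi(\Gamma)$ in probability.
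\end{lemma}

\begin{proof}
Write $G=d^{-1/2}\sum_j(b_jZ_j,\,H_j[b,Z],\,T_j[Z,Z,Z]/3)$. Given $\mathcal{F}$, the summands are centred, being odd in $Z$, and have a dependency graph of bounded degree. The conditional covariance of $G$ is the average of a tame local array, so it converges in probability to $\Sigma$ by \eqref{eq.sums} and A4.

Let centred variables $Y_j$ have a dependency graph of bounded degree, and let their sum have variance $\sigma^2$. The Wasserstein distance from $\sigma^{-1}\sum_jY_j$ to $\mathsf{N}(0,1)$ is then at most a constant times $\sigma^{-3}\sum_j\EE|Y_j|^3+\sigma^{-2}(\sum_j\EE Y_j^4)^{1/2}$ \citep[Section 3.2]{ross}. Applied conditionally to a linear form in $G$ with positive limiting variance, this bound is $O_P(d^{-1/2})$. Linear forms with zero limiting variance tend to zero. The Cram\'er--Wold device completes the proof.
\end{proof}

\subsection{Expansion of the log-density increments}

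For $a>0$ and $h\in\mathbb{R}$, let $g=\nabla\ell(X+aZ)$ and $w=2Z+hg$, and define
\[
e_j(a,h)=\ell_j(X+aw)-\ell_j(X)-a\bra{\nabla\ell_j(X+aZ),w},\qquad S(a,h)=\sum_je_j(a,h).
\]
Let $P(a)=\bra{Z,g}$ and $V(a)=\|g\|^2$. When $V(\ha)>0$, the reflection corresponds to $a=\ha$ and $h=\hh\equiv-2P(\ha)/V(\ha)$. For these values $X+aw=x''$ and $\bra{g,w}=0$, so that
\[
\Delta=S(\ha,\hh).
\]
We expand $S$ about the deterministic point $(\epsilon,h_0)$, where $h_0=-2\EE P(\epsilon)/\EE V(\epsilon)$. Set $\mu_d=\mu_d(\delta)=\EE S(\epsilon,h_0)$ and $G_k^\perp=G_k-\Sigma_{0k}G_0/I$.

\begin{lemma}\label{lem.expansion}
For any sequence $\delta=o(d^{1/2})$, we have $h_0=2\epsilon\{1+o(1)\}$, and $|\hh-h_0|\le d^{-1/3}$ outside an event whose probability is $O(d^{-k})$ for every $k$. Moreover,
\begin{align}
B&=\delta G_0-\delta^2I/2+o_L(\delta+\delta^2),\label{eq.B}\\
\Delta&=\mu_d+\frac{\delta^2}{d}\big\{2(\delta-G_0/I)G_1^\perp+\delta G_2^\perp\big\}+o_L(s).\label{eq.Delta}
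\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: uniform Taylor expansions.} Let $\theta=3\epsilon+d^{-1/3}$, and consider $0<a\le\theta$ and $|h|\le\theta$. Write $r=a+|h|$. The bounding arrays in this step do not depend on $(a,h)$.

On the coordinates that enter $\ell_j$, the vectors $Z$, $g$, $w$ and $\nabla^2\ell(X+aZ)Z$ are bounded in norm by a tame array $N_j$, and $g=b+aHZ+O^*(a^2)$. For any $t>0$ we have $\omega_j(\theta N_j)\le\omega_j(t)+2L_j\theta N_j/t$, so this array is negligible by A2. Hence, for displacements $y$ on the segment from $0$ to $aZ$ or to $aw$,
\[
\nabla^2\ell_j(X+y)=H_j+T_j[y]+o^*(a).
\]
Integrating gives the expansions of $\nabla\ell_j$ and $\ell_j$ about $X$, with errors $o^*(a^2)$ and $o^*(a^3)$. Therefore
\begin{align}
e_j&=\tfrac12a^2hH_j[g,w]+a^3\big(\tfrac16T_j[w,w,w]-\tfrac12T_j[Z,Z,w]\big)+o^*(a^3)\nonumber\\
&=a^2hH_j[b,Z]+\tfrac13a^3T_j[Z,Z,Z]+o^*(a^2r).\label{eq.e}
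\end{align}
Similarly,
\[
D_j\equiv\nabla\ell_j(X+aw)-\nabla\ell_j(X+aZ)=aH_j[Z+hg]+\tfrac32a^2T_j[Z,Z]+o^*(a^2).
\]
The exact derivatives of $e_j$ are
\[
\partial_he_j=a\bra{D_j,g},\qquad\partial_ae_j=\bra{D_j,\,w+ah\nabla^2\ell(X+aZ)Z}-a\nabla^2\ell_j(X+aZ)[Z,w].
\]
Substituting the expansions gives
\begin{align*}
\partial_he_j&=a^2H_j[b,Z]+a^2hH_j[b,b]+a^3\big(H_j[HZ,Z]+\tfrac32T_j[b,Z,Z]\big)+o^*(a^2r),\\
\partial_ae_j&=2ahH_j[b,Z]+a^2T_j[Z,Z,Z]+o^*(ar).
\end{align*}
Now sum over $j$. By \eqref{eq.sums}, \eqref{eq.ibp} and \eqref{eq.cov},
\[
H[b,b]=d\,\Sigma_{01}+o_L(d),\qquad\|HZ\|^2+\tfrac32T[b,Z,Z]=d\,(\tfrac12\Sigma_{02}-\Sigma_{01})+o_L(d).
\]
Since $H[b,Z]$ and $T[Z,Z,Z]$ are $O_L(d^{1/2})$, we obtain, uniformly in $(a,h)$,
\begin{align}
\partial_hS&=a^2\big\{d^{1/2}G_1+d(h-a)\Sigma_{01}+\tfrac12da\Sigma_{02}\big\}+a^2r\,o_L(d),\label{eq.Sh}\\
\partial_aS&=ar\,o_L(d).\label{eq.Sa}
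\end{align}

\emph{Step 2: the size of the kick.} The variable $P(\epsilon)-d^{1/2}G_0$ is a sum of local terms equal to $\epsilon H_j[Z,Z]+O^*(\epsilon^2)$. The variable $V(\epsilon)$ is a sum of local terms equal to $b_j^2+O^*(\epsilon)$. By \eqref{eq.ibp}, $\EE P(\epsilon)=-d\epsilon\{I+o(1)\}$ and $\EE V(\epsilon)=d\{I+o(1)\}$. Hence $h_0=2\epsilon\{1+o(1)\}$.

On the event $\{\|Z\|\ge d^{1/2}/2\}$ we have $\ha\le2\epsilon$ and $\ha-\epsilon=O_L(\epsilon d^{-1/2})$. The derivatives of $P$ and $V$ are $O_L(d)$ uniformly on $(0,\theta]$. On this event, \eqref{eq.sums} and the definition of $h_0$ therefore give
\[
V(\ha)=\EE V(\epsilon)+O_L(d^{1/2}),\qquad2P(\ha)+h_0V(\ha)=2d^{1/2}G_0+O_L(\epsilon d^{1/2}).
\]
Where also $V(\ha)\ge dI/2$, dividing the second quantity by the first yields
\begin{equation}\label{eq.kick}
d^{1/2}(\hh-h_0)=\zeta+o_L(1),\qquad\zeta=-2G_0/I.
\end{equation}
Let $\Omega$ be the event that $\|Z\|\ge d^{1/2}/2$, $V(\ha)\ge dI/2$ and $|\hh-h_0|\le d^{-1/3}$. By Markov's inequality, $\PP(\Omega^c)=O(d^{-k})$ for every $k$. On $\Omega$ we have $\ha\le\theta$ and $|\hh|\le\theta$.

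\emph{Step 3: expansion on $\Omega$.} At the point $(\epsilon,h_0)$ the remainder in \eqref{eq.e} is local. Centring it and applying \eqref{eq.sums} gives
\[
S(\epsilon,h_0)=\mu_d+\frac{\delta^3}{d}(2G_1+G_2)+o_L(s).
\]
Next, integrate \eqref{eq.Sh} from $h_0$ to $\hh$, at $a=\epsilon$. On this interval $r=O_L\{(1+\delta)d^{-1/2}\}$. By \eqref{eq.kick} and $d^{1/2}h_0=2\delta+o(\delta)$,
\[
S(\epsilon,\hh)-S(\epsilon,h_0)=\frac{\delta^2}{d}\,\zeta\,\big\{G_1+(\delta+\zeta/2)\Sigma_{01}+\delta\Sigma_{02}/2\big\}+o_L(s).
\]
Finally, \eqref{eq.Sa} and $\ha-\epsilon=O_L(\epsilon d^{-1/2})$ give $S(\ha,\hh)-S(\epsilon,\hh)=o_L(s)$. Since $G_k+\zeta\Sigma_{0k}/2=G_k^\perp$, the sum of these three expansions is \eqref{eq.Delta}. Also
\[
B=\ha\,d^{1/2}G_0+\tfrac12\ha^2H[Z,Z]+O_L(d\epsilon^3),
\]
which gives \eqref{eq.B} by \eqref{eq.sums} and \eqref{eq.ibp}.

\emph{Step 4: the complement of $\Omega$.} We always have $\bra{\nabla\ell(x'),x''-x}=0$. Second-order expansions about $x'$ then show that
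\[
|\Delta|\le\delta^2\|U\|^2\sum_j(\|H_j\|+2\delta\|U\|L_j)=O_L(d^2s).
\]
Likewise $B=O_L\{d^2(\delta+\delta^2)\}$, and \eqref{eq.e} gives $\mu_d=O(d\epsilon^3)=O(d^{1/2}s)$. As $\PP(\Omega^c)$ decays faster than any power of $d$, H\"older's inequality shows that the contribution of $\Omega^c$ is absorbed by the error terms.
\end{proof}

\subsection{The centring constant}

The smoothness we have assumed is too weak to evaluate $\mu_d$ by a Taylor expansion. We identify it from \eqref{eq.sym} instead.

\begin{lemma}\label{lem.mean}
If $\delta^3/d\to\lambda^3\in[0,\infty)$, then $\mu_d\to-K^2\lambda^6/2$. If $\lambda=0$, then moreover $\mu_d=o(s)$.
\end{lemma}

\begin{proof}
Suppose first that $\mu_d$ has a finite limit $\mu$ along a subsequence. Lemmas \ref{lem.clt} and \ref{lem.expansion} give $\Delta\Rightarrow\Delta_\infty\sim\mathsf{N}(\mu,K^2\lambda^6)$ along it. Identity \eqref{eq.sym} passes to the limit for continuous $\phi$ with compact support. Letting $\phi$ increase to one gives $\EE e^{\Delta_\infty}=1$, that is, $\mu=-K^2\lambda^6/2$.

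It remains to show that $\mu_d$ is bounded. For large $d$, the estimates of Step 2 show that $\EE V(a)\ge dI/2$ and $|2\EE P(a)/\EE V(a)|\le3a$ for all $a\le\epsilon$. By dominated convergence, $\mu_d(\cdot)$ is then continuous on $(0,\delta_d]$ and tends to zero at the origin. Fix $M>K^2\lambda^6/2$. If $|\mu_d(\delta_d)|>M$ infinitely often, choose $\delta_d'<\delta_d$ with $|\mu_d(\delta_d')|=M$. Along a further subsequence, $\mu_d(\delta_d')$ converges and $\delta_d'/d^{1/3}\to\lambda'\le\lambda$. The first paragraph, applied to $\delta_d'$, gives $M=K^2\lambda'^6/2$. This contradiction proves the first claim.

Now let $\lambda=0$, so that $s\to0$ and $\mu_d\to0$. Taking $\phi(t)=t_+$ in \eqref{eq.sym} gives
\[
0\le-\EE\Delta=\EE\{\Delta_-(1-e^\Delta)\}\le\EE\Delta^2.
\]
Since $\EE(G_0G_1^\perp)\to0$, \eqref{eq.Delta} shows that $\EE\Delta=\mu_d+o(s)$ and $\EE\Delta^2=O(\mu_d^2+s^2)$. Hence $\mu_d=o(s)$.
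\end{proof}

\subsection{Conclusion of the proof}

By passing to subsequences, we may assume that $\delta\to\delta_0\in[0,\infty]$. Let $\Gamma_k^\perp=\Gamma_k-\Sigma_{0k}\Gamma_0/I$, and note that $(\Gamma_1^\perp,\Gamma_2^\perp)$ is independent of $\Gamma_0$. Define
\[
A(\delta)=\frac{\Gamma_0-\delta I/2}{1+\delta},\qquad Y(\delta)=\frac{2(\delta-\Gamma_0/I)\Gamma_1^\perp+\delta\Gamma_2^\perp}{1+\delta},
\]
extended to $\delta\in[0,\infty]$ by continuity. In particular $A(\infty)=-I/2$ and $Y(\infty)\sim\mathsf{N}(0,K^2)$. By Lemmas \ref{lem.clt} and \ref{lem.expansion},
\begin{equation}\label{eq.joint}
\Big(\frac{B}{\delta(1+\delta)},\,\frac{\Delta-\mu_d}{s}\Big)\Rightarrow\big(A(\delta_0),Y(\delta_0)\big),
\end{equation}
and the left-hand side is bounded in every $L^p$.

Consider first the position update. If $\delta_0=\infty$, then $B\to-\infty$ in probability and $\apu\to0$. If $0<\delta_0<\infty$, then $B\Rightarrow\mathsf{N}(-\delta_0^2I/2,\delta_0^2I)$ and $\apu\to2\Phi(-\delta_0I^{1/2}/2)$. If $\delta_0=0$, uniform integrability gives $(1-\apu)/\delta\to\EE(\Gamma_0)_-=\{I/(2\pi)\}^{1/2}$. In all three cases $1-\apu\sim1-2\Phi(-\delta I^{1/2}/2)$, and this quantity is of exact order $\delta/(1+\delta)$.

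(i) Here $s\to0$, and $\mu_d=o(s)$ by Lemma \ref{lem.mean}. We have $\delta(1+\delta)/s=d/\delta\to\infty$, and $A(\delta_0)\ne0$ almost surely. Thus \eqref{eq.joint} implies that
\[
(B\vee\Delta)_-/s\Rightarrow Y(\delta_0)_-\,\mathbf{1}\{A(\delta_0)<0\}.
\]
The left-hand side is at most $|\Delta|/s$, so it is bounded in $L^2$. Since $|(1-e^t)_+-t_-|\le t_-^2$, it follows from \eqref{eq.rates} that $\prev/s\to\psi(\delta_0)$, where $\psi(\delta)=\EE[Y(\delta)_-\mathbf{1}\{A(\delta)<0\}]$. The function $\psi$ is continuous on $[0,\infty]$, so $\prev=s\{\psi(\delta)+o(1)\}$. Given $\Gamma_0$, the variable $(1+\delta)Y(\delta)$ is a centred Gaussian with variance $Q(2\delta-2\Gamma_0/I,\delta)$. Hence
\[
s\,\psi(\delta)=\{1-2\Phi(-\delta I^{1/2}/2)\}\,C(\delta)/d .
\]
Dividing by $1-\apu$ gives $1-\adr=C(\delta)/d+o\{\delta(1+\delta)^2/d\}$, as required.

(ii) Now $B\to-\infty$ in probability, and Lemma \ref{lem.mean} gives $\Delta\Rightarrow\Delta_\infty\sim\mathsf{N}(-K^2\lambda^6/2,K^2\lambda^6)$. By \eqref{eq.rates}, $\adr\to\EE(1\wedge e^{\Delta_\infty})=2\Phi(-K\lambda^3/2)$.

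(iii) Now $s\to\infty$ and $Y(\infty)$ has a continuous distribution function, so the distribution function of $(\Delta-\mu_d)/s$ converges uniformly. Whatever the value of $\mu_d$, it follows that $\PP(|\Delta|\le M)\to0$ for each $M$. Identity \eqref{eq.sym} gives $\EE e^\Delta=1$, so $\PP(\Delta>M)\le e^{-M}$. Hence $\Delta\to-\infty$ in probability. The same is true of $B$, and so $\adr\to0$. \qed

\section{Proofs of the propositions}

\subsection{Proof of Proposition \ref{prop.examples}}

(a) Take the graph with no edges and $\ell_j(x)=f(\gamma_jx_j)$. The variables $\xi_j=\gamma_jX_j$ are independent copies of $\xi$, independent of the $\gamma_j$. Since $L_j$ is a multiple of $\gamma_j^3$ and $\|H_j\|=\gamma_j^2|f''(\xi_j)|$, A1 holds. Almost surely $\omega_j(t)$ decreases to zero with $t$, so A2 follows by dominated convergence. Independence gives A3. The covariance of $G$ does not depend on $d$, and $I=\mm_2J>0$, which gives A4. Conditionally on the $\gamma_j$, independence still gives A3. The strong law of large numbers gives A1, A2 and A4, on taking $p$ and $1/t$ to be integers.

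(b) Assumption A1 is immediate, and A2 holds since $\omega_j(t)\le ct$. By \eqref{eq.ibp}, whose first equality uses only A1, $\EE G_0^2\ge c_0$. This proves the claim about A4.

For A3 we may assume, by truncation, that the $F_j$ are bounded. Let $\mathcal{B}_j$ be the ball of radius $R$ about $j$, let $\EE_j$ denote expectation given the coordinates outside $\mathcal{B}_j$, and set $\widetilde F_j=\EE_jF_j$. Split the indices into a bounded number of classes, so that indices in one class are more than $2R+2$ apart. No $\ell_k$ involves two balls of the same class. Given the coordinates outside all the balls of a class, its variables $F_j-\widetilde F_j$ are therefore independent and centred. The Marcinkiewicz--Zygmund inequality gives the required bound for $\sum_j(F_j-\widetilde F_j)$.

By \citet{caffarelli}, a density whose negative log-Hessian is at least $c_0\Id$ is the image of a standard Gaussian under a $c_0^{-1/2}$-Lipschitz map. It therefore inherits the Gaussian inequality of \citet{pisier}, in the form
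\begin{equation}\label{eq.poincare}
\EE|\phi-\EE\phi|^p\le c_p\,c_0^{-p/2}\,\EE\|\nabla\phi\|^p,
\end{equation}
with $c_p$ independent of the dimension. This applies to $\pi$ and to its conditional laws. For $i\notin\mathcal{B}_j$, differentiation under the integral shows that $\partial_i\widetilde F_j$ is the covariance of $F_j$ and $\partial_i\ell$ under $\EE_j$. It vanishes unless $i$ is within distance $R+2$ of $j$. The conditional variance of $\partial_i\ell$ is bounded by \eqref{eq.poincare}, so $|\partial_i\widetilde F_j|^2\le c\,\EE_jF_j^2$. Thus $\|\nabla\sum_j\widetilde F_j\|^2\le c\sum_j\EE_jF_j^2$. Applying \eqref{eq.poincare} and Jensen's inequality gives the required bound for $\sum_j(\widetilde F_j-\EE F_j)$. \qed

\subsection{Proof of Proposition \ref{prop.langevin}}
\label{sec.proof.langevin}

We begin with an observation that applies to both Propositions \ref{prop.langevin} and \ref{prop.kinetic}. In each case $\ha=\epsilon$ and $\delta$ is at least a multiple of $d^{1/4}$. The variable $B-\delta G_0$ is a sum of local terms of order $O^*(\epsilon^2)$, so $B-\EE B=O_L(\delta)$ by \eqref{eq.sums}. By \eqref{eq.B}, $\EE B\sim-\delta^2I/2$. Hence, for every $k$,
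\[
\apu\le\PP(B>-\delta^2I/4)+e^{-\delta^2I/4}=O(d^{-k}).
\]
Also $d^{-1/3}=o(\epsilon)$. Let $\hh_k$ be the value of $\hh$ at iteration $k$. By Lemma \ref{lem.expansion}, stationarity and a union bound, there is an event $\mathcal{E}$, of probability tending to one, on which the following holds during the first $d$ iterations. No position update is accepted, and $|\hh_k-2\epsilon|\le o(\epsilon)$ with a deterministic bound that is uniform in $k$. An accepted reflection at iteration $k$ gives
\begin{equation}\label{eq.step}
X_{k+1}=X_k+2\epsilon Z_k+\epsilon\hh_kg_k,\qquad g_k=\nabla\ell(X_k+\epsilon Z_k).
\end{equation}

Now let $\delta=\lambda d^{1/3}$, $\tau=4\epsilon^2$, $n=\lfloor t_0d^{1/3}\rfloor$ and $\alpha_\star=2\Phi(-K\lambda^3/2)$. Let $\chi_k$ indicate that iteration $k$ ends in an accepted reflection, and put $M_k=\sum_{i<k}\chi_i$ and $q_k=\EE(\chi_k\mid\ell_1,\dots,\ell_d,X_k)$. Given the state, a reflection is accepted with probability $(1\wedge e^\Delta-e^B)_+$. By Lemmas \ref{lem.expansion} and \ref{lem.mean}, $B\to-\infty$ in probability and
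\[
\Delta=-K^2\lambda^6/2+\lambda^3(2G_1^\perp+G_2^\perp)+o_L(1).
\]
Lemma \ref{lem.clt} then gives $\EE|q_0-\alpha_\star|\to0$. Stationarity and Doob's inequality for the martingale $\sum_{i<k}(\chi_i-q_i)$ yield
\begin{equation}\label{eq.clock}
\max_{k\le n}|M_k-\alpha_\star k|=o_P(n).
\end{equation}

Given the past and $\chi_k=1$, the law of $Z_k$ has a density of at most $1/q_k$ with respect to $\mathsf{N}(0,\Id)$. By \citet{talagrand}, the squared quadratic Wasserstein distance from any law to $\mathsf{N}(0,\Id)$ is at most twice its relative entropy, and hence here at most $2\log(1/q_k)$. Use an optimal coupling when $\chi_k=1$, and an independent draw otherwise. This produces a standard Gaussian $\widetilde Z_k$, independent of the past and of $\chi_k$, with
\[
\EE(\chi_k\|Z_k-\widetilde Z_k\|^2)\le2\EE\{q_k\log(1/q_k)\}\le1.
\]
The successive $\widetilde Z_k$ with $\chi_k=1$, continued by fresh draws after iteration $n$, are independent standard Gaussians, independent of the target and of $X_0$. Inserting Brownian bridges gives a Brownian motion $W$ with $W_{(M_k+1)\tau}-W_{M_k\tau}=2\epsilon\widetilde Z_k$ whenever $\chi_k=1$. The diffusion $\XX$ that it drives is stationary.

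Let $R_k=\|X_k-\XX_{M_k\tau}\|$. On $\mathcal{E}$ the position does not change when $\chi_k=0$, and $\epsilon\hh_k=\tau/2+o(\tau)$. Hence, by \eqref{eq.step} and A5,
\begin{align*}
R_{k+1}\le{}&(1+c\tau)R_k+2\epsilon\chi_k\|Z_k-\widetilde Z_k\|+o(\tau)\big(\|\nabla\ell(X_k)\|+\|Z_k\|\big)\\
&+c\chi_k\int_{M_k\tau}^{(M_k+1)\tau}\|\XX_t-\XX_{M_k\tau}\|\,\md t.
\end{align*}
Sum the last three terms over $k<n$, and bound the sum of the integrals by the sum over all the intervals $[i\tau,(i+1)\tau]$ with $i<n$. Since $n\tau=O(1)$, the expectations of these sums are $O(n\epsilon)=O(d^{1/6})$, $o(d^{1/2})$ and $O\{(\tau d)^{1/2}\}$. The discrete Gr\"onwall inequality gives $\max_{k\le n}R_k=o_P(d^{1/2})$.

Finally, stationarity and the tameness of $(b_j)$ give $\EE\|\XX_t-\XX_{t'}\|^4\le cd^2|t-t'|^2$ for $|t-t'|\le1$. By Kolmogorov's criterion, whose constants do not depend on the dimension, the processes $d^{-1/2}\XX$ are equicontinuous in probability on bounded intervals. By \eqref{eq.clock}, we may therefore replace $M_k\tau$ by $\alpha_\star k\tau=v(\lambda)k/d^{1/3}$. \qed

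\subsection{Proof of Proposition \ref{prop.kinetic}}

Here $\tau=2\epsilon$ and $\kappa\delta/2=\nu\tau$. Let $n=\lfloor t_0/\tau\rfloor$. By stationarity, Theorem \ref{thm.main}(i) and \eqref{eq.ends}, the expected number of reversals is
\[
n\prev=\frac{t_0d^{1/4}}{2\lambda}\Big\{\frac{K}{(2\pi)^{1/2}}+o(1)\Big\}\frac{\delta^3}{d}\to\frac{t_0K\lambda^2}{(8\pi)^{1/2}}.
\]
By Markov's inequality, this also bounds the limiting probability that a reversal occurs.

Realize the refreshment noise of $Z_k$ as $(2\nu)^{1/2}\int_{k\tau}^{(k+1)\tau}e^{-\nu\{(k+1)\tau-t\}}\md W_t$, which has the correct law. On the event $\mathcal{E}$ of Section \ref{sec.proof.langevin}, and in the absence of reversals, \eqref{eq.step} holds with $\hh_k=\tau+o(\tau)$. Moreover $Z_{k+1}$ equals $e^{-\nu\tau}(Z_k+\hh_kg_k)$ plus this noise. The same noise appears in the variation-of-constants formula for $\VV_{(k+1)\tau}$, so it cancels in the difference. With $R_k=\|X_k-\XX_{k\tau}\|+\|Z_k-\VV_{k\tau}\|$, Assumption A5 gives
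\begin{align*}
R_{k+1}\le{}&(1+c\tau)R_k+o(\tau)\big(\|\nabla\ell(X_k)\|+\|Z_k\|\big)\\
&+c\int_{k\tau}^{(k+1)\tau}\big(\|\XX_t-\XX_{k\tau}\|+\|\VV_t-\VV_{k\tau}\|\big)\,\md t.
\end{align*}
Both the chain and the diffusion are stationary. The last two terms, summed over $k<n$, thus have expectations $o(d^{1/2})$ and $O\{(\tau d)^{1/2}\}$. The discrete Gr\"onwall inequality gives $\max_{k\le n}R_k=o_P(d^{1/2})$ on the event that there is no reversal. \qed

\subsection{Proof of Proposition \ref{prop.heavy}}

Here $H=-\operatorname{diag}(\gamma_j^2)$ is constant in $x$, $b_j=-\gamma_j\xi_j$ and $g=b+\epsilon HZ$. The first line of \eqref{eq.e} is exact, so
\[
d\,\Delta=\delta^2\,(d^{1/2}\hh)\,d^{-1/2}\big\{H[b,Z]+\epsilon\|HZ\|^2+\tfrac12\hh H[g,g]\big\}.
\]
The law of large numbers and the central limit theorem give $B\Rightarrow\mathsf{N}(-\delta^2\mm_2/2,\delta^2\mm_2)$ and $d^{1/2}\hh\Rightarrow\mathsf{N}(2\delta,4/\mm_2)$. Since $\EE\gamma^4<\infty$, we have $\|HZ\|^2=O_P(d)$ and $\max_j\gamma_j^2=o_P(d^{1/2})$. Consequently
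\[
|H[g,g]|\le2\sum_j\gamma_j^4\xi_j^2+2\epsilon^2\sum_j\gamma_j^6Z_j^2=O_P(d),
\]
and the last two terms in braces are $O_P(d^{1/2})$. Given $\mathcal{F}$, the variable $d^{-1/2}H[b,Z]$ is Gaussian with variance $d^{-1}\sum_j\gamma_j^6\xi_j^2$, which tends to infinity almost surely. Hence $d|\Delta|\to\infty$ in probability.

The involution of Section \ref{sec.algo} exchanges $\pi(x)(1-e^B)_+$ and $\pi(x)(e^\Delta-e^B)_+$. The reversal probability at a given state is the positive part of $(1-e^B)_+-(e^\Delta-e^B)_+$. Therefore
\[
\prev=\tfrac12\EE\big|(1-e^B)_+-(e^\Delta-e^B)_+\big|\ge\tfrac12(1-e^{-1})\,\EE\big[(|\Delta|\wedge1)\mathbf{1}\{B<-1\}\big].
\]
Since $\PP(B<-1)$ has a positive limit, $d\,(1-\adr)\ge d\,\prev\to\infty$. \qed

\end{document}
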